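# Nearly Tight Sample and Scenario Bounds for Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sample-average approximation, one number plays two roles: it counts the samples drawn, and it counts the scenarios in the program that is then solved. We determine how far each count can be reduced for the two-stage stochastic Steiner forest problem with $n$ vertices, uniform inflation factor $\lambda\ge2$, and relative error $\epsilon$ between $2^{-\sqrt n}$ and a small constant. Up to powers of $\ln(n/\epsilon)$, every algorithm needs $\lambda n/\epsilon^2$ samples. A reduced program whose exact minimizers are near optimal needs $n/\epsilon^2$ scenarios from the support, even if they are selected and weighted with full knowledge of the distribution. Both lower bounds hold already for rooted Steiner tree. A single algorithm, running in expected time polynomial in $n$, $\lambda$, and $1/\epsilon$, builds a reduced program that attains both. Thus the inflation factor is unavoidable in the number of samples but can be removed from the number of scenarios.

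**Keywords:** stochastic optimization • sample complexity • scenario reduction • Steiner forest

## 1. Introduction

In two-stage stochastic optimization, a planner commits to part of a solution before the demand is known and completes it afterward at a higher price. Often the demand distribution can only be sampled. The usual approach, *sample-average approximation* (SAA), optimizes against the empirical distribution of a sample.

Network design is a concrete example. Links installed in advance are cheap, and links installed after the connection requests arrive are expensive. Every scenario kept by SAA adds a copy of the second-stage network-design problem to the program. Baveja et al. (2023) reduced the sample size needed by SAA and illustrated the gain on the stochastic Steiner forest problem, where fewer samples mean a smaller program. They observed that strong lower bounds were missing, and they asked whether $O((\lambda/\epsilon^2)\ln(1/\delta))$ samples give error $\epsilon$ with confidence $1-\delta$.

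Their application raises two questions. How many samples does this particular problem need? If the aim is a small program, how many scenarios must be kept once we may select and reweight them? We answer both up to polylogarithmic factors, for uniform inflation and small $\epsilon$.

### 1.1. Two-Stage Stochastic Steiner Forest

We are given a connected graph $G=(V,E)$ with $n\ge2$ vertices, edge costs $c_e>0$, and an inflation factor $\lambda\ge1$. A *scenario* $\omega$ is a set of pairs of distinct vertices, drawn from a distribution $\pi$. For $x\subseteq E$, let $c(x)=\sum_{e\in x}c_e$. Let $s(x,\omega)$ be the least cost of an edge set that, together with $x$, connects every pair in $\omega$. The problem is
$$\min_{x\subseteq E} f(x),\qquad f(x)=c(x)+\mathbb E_{\omega\sim\pi}[q(x,\omega)],\qquad q(x,\omega)=\lambda s(x,\omega). \tag{1}$$
Let $x^*$ be a minimizer and $Z^*=f(x^*)$. We call $x$ a *$(1+\epsilon)$-approximate minimizer* if $f(x)\le(1+\epsilon)Z^*$. In the *rooted Steiner tree* case, every pair contains a fixed root $r$, and we identify a scenario with its set of terminals. Note that
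$$0\le q(\emptyset,\omega)-q(x,\omega)\le\lambda c(x). \tag{2}$$

A *scenario list* of length $N$ consists of scenarios $\omega_1,\dots,\omega_N$ in the support of $\pi$ and arbitrary weights $w_1,\dots,w_N>0$. It defines the reduced objective
$$\hat f(x)=c(x)+\sum_{i=1}^N w_i\,q(x,\omega_i). \tag{3}$$
The list is *$\epsilon$-faithful* if every exact minimizer of $\hat f$ is a $(1+\epsilon)$-approximate minimizer of $f$. SAA uses independent samples and $w_i=1/N$. The restriction to the support excludes a trivial answer, namely one invented scenario whose pairs are the edges of $x^*$.

## 2. Related Work and a Summary of Our Improvement

Charikar et al. (2005) and Baveja et al. (2023) analyze SAA for general programs with nonnegative costs, a finite action set $X$, and the property (2). In our problem one may take $X$ to be the set of forests, so that $\ln|X|\le n\ln n$. For constant confidence, the bounds compare as follows. Tildes hide powers of $\ln(n/\epsilon)$, and the last row refers to the parameter range of Theorem 2.

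| | Samples | Scenarios |
|---|---|---|
| Charikar et al. (2005) | $\tilde O(\lambda^2n/\epsilon^4)$ | the same |
| Baveja et al. (2023) | $\tilde O(n\max\{\lambda^2/\epsilon^2,\lambda/\epsilon^3\})$ | the same |
| This paper | $\tilde\Theta(\lambda n/\epsilon^2)$ | $\tilde\Theta(n/\epsilon^2)$ |

The earlier lower bounds closest to ours are $\Omega(\lambda)$ for black-box two-stage problems (Shmoys and Swamy 2006) and $\Omega(\epsilon^{-2}\ln(1/\delta))$ for estimating a mean (Canetti et al. 1995). Neither grows with the network. Cheng et al. (2026) prove tight dimension-dependent bounds for stochastic integer optimization, but with additive error and a freely chosen Lipschitz loss. In (1), a scenario can only name terminals in a fixed graph.

Constant factors are easier to achieve. Gupta and Kumar (2009) give a constant-factor algorithm for (1), and for rooted Steiner tree, boosted sampling needs only about $\lambda$ samples (Gupta et al. 2004). A lower bound that grows with $n$ therefore requires $\epsilon$ to be below some constant.

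Scenario reduction has a large literature; see, for example, Dupačová et al. (2003) and Bertsimas and Mundru (2023). A faithful list is akin to a weak coreset in clustering (Feldman et al. 2007), and our algorithm uses importance sampling in the spirit of Langberg and Schulman (2010). We know of no earlier bound for (1) that is nearly linear in $n$ and independent of $\lambda$. Section 4 credits the individual techniques that we borrow.

## 3. Main Results

Our point of comparison is the following bound.

**Theorem 1** (Baveja et al. 2023). *For a two-stage program with nonnegative costs, a finite action set $X$, and a free empty action satisfying (2), an SAA list of*
$$O\big(\ln(|X|/\delta)\cdot\max\{\lambda^2/\epsilon^2,\lambda/\epsilon^3\}\big)$$
*samples is $\epsilon$-faithful with probability at least $1-\delta$.*

Our first result limits what any method can achieve for Steiner problems.

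**Theorem 2.** *There are constants $\epsilon_0,n_0,C>0$ such that, for all $n\ge n_0$, $\lambda\ge2$, and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$, some rooted graph with at most $n$ vertices and $n$ edges has both of the following properties for the stochastic Steiner tree problem.*

*(a) Suppose a randomized algorithm draws at most $m$ samples and, for every $\pi$, returns a $(1+\epsilon)$-approximate minimizer with probability at least $1/2$. Then, whatever its running time,*
$$m\ge\frac{\lambda n}{\epsilon^2\ln^Cn}.$$

*(b) There is a distribution $\pi$ for which every $\epsilon$-faithful list has length*
$$N\ge\frac{n}{\epsilon^2\ln(1/\epsilon)\ln^Cn}.$$

Part (a) shows that the size-independent bound asked about by Baveja et al. (2023) fails even for Steiner tree. It also shows that the factor $\ln|X|$ in Theorem 1 is nearly tight for this problem. Our second result matches both parts at once.

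**Theorem 3.** *There is a randomized algorithm that, for every instance of (1) and every $\epsilon\in(0,1]$, draws $O(\lambda n\ln n/\epsilon^2)$ samples and outputs a list of length*
$$O\big(n\,\epsilon^{-2}\ln^9n\,\ln(n/\epsilon)\big)$$
*that is $\epsilon$-faithful with probability at least $0.9$. Its expected number of arithmetic operations is polynomial in $n$, $\lambda$, and $1/\epsilon$.*

The sample count here is a routine consequence of Bernstein's inequality. The substance of Theorem 3 is the length of the list. The algorithm builds the reduced program and does not solve it. As in Theorem 1, the guarantee concerns exact minimizers, and we do not assert that $\hat f$ is close to $f$ everywhere.

### 3.1. Scenario Complexity in the General Model

Removing $\lambda$ requires more than (2). For an integer $\lambda\ge2$, let $\pi$ be uniform on $\{1,\dots,\lambda\}$ and let $q(\emptyset,\cdot)=2\lambda$. Let action $x_0$ cost $3$ and have no recourse cost. For $1\le i\le\lambda$, let action $x_i$ cost $2$ and have recourse cost $2\lambda$ in scenario $i$ and zero elsewhere. Then (2) holds, $f(x_0)=3$, and all other actions have value at least $4$. A list that omits scenario $i$ prefers $x_i$ to $x_0$, so all $\lambda$ scenarios are needed when $\epsilon<1/3$.

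## 4. Preliminaries and Main Techniques

We use four known results. The first gives short probabilistically checkable proofs of proximity, also called assignment testers. We write its constant-size constraints as clauses.

**Theorem 4** (Dinur 2007, building on Ben-Sasson and Sudan 2008; see also Goldreich and Meir 2007). *There is a constant $\rho>0$ such that every satisfiable Boolean circuit with $O(k)$ gates and inputs has an associated CNF formula, in its inputs and auxiliary variables, with $M\le k\ln^{O(1)}k$ clauses of constant width and the following properties. Every accepted input extends to a satisfying assignment. Every assignment whose input part has relative Hamming distance $d$ from the set of accepted inputs violates at least $\rho dM$ clauses.*

**Theorem 5** (Alon 2009). *A real $M\times M$ matrix with unit diagonal and off-diagonal entries in $[-\kappa,\kappa]$, where $M^{-1/2}\le\kappa<1/4$, has rank $\Omega(\ln M/(\kappa^2\ln(1/\kappa)))$.*

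**Theorem 6** (Awerbuch et al. 2004; this variant is Rule 2 in Bamas et al. 2022). *Given a sequence of vertex pairs, charge each pair the distance between its ends in $G$ after a zero-cost shortcut has been added for every earlier pair. The total charge is $O(\ln^2n)$ times the least cost of connecting all the pairs.*

**Theorem 7** (Fakcharoenphol et al. 2004). *For every metric $d$ on at most $n$ points, there is a random edge-weighted tree $\mathcal T$ containing the points such that $d_{\mathcal T}\ge d$ always and $\mathbb E[d_{\mathcal T}]\le\Lambda_0d$, where $1\le\Lambda_0=O(\ln n)$.*

We also use two standard inequalities. For independent copies $Y_1,\dots,Y_N$ of a variable $Y\ge0$ (Maurer 2003),
$$\Pr\Big[\frac1N\sum_iY_i<\mathbb E[Y]-\sqrt{2D\,\mathbb E[Y^2]/N}\Big]\le e^{-D}. \tag{4}$$
For i.i.d. samples $\omega_i$, independent uniform signs $\eta_i$, and $M$ functions $F$ with $|F|\le b$ and $\mathbb E[F^2]\le b$, Bernstein's maximal inequality (Boucheron et al. 2013, chapter 2) gives
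$$\mathbb E\max_F\Big|\frac1N\sum_i\eta_iF(\omega_i)\Big|\le\sqrt{\frac{2b\ln(2M)}N}+\frac{b\ln(2M)}N. \tag{5}$$

### 4.1. Lower Bounds

We embed a parity problem in a graph. Fix $k\ge2$ and $\beta\in(0,1/12)$. A *label* is a pair $\alpha=(a,j)\in\mathbb F_2^k\times\mathbb F_2$. Its loss on $b\in\mathbb F_2^k$ is
$$\ell(\alpha,b)=\begin{cases}\frac12\big(1-(-1)^{j+\langle a,b\rangle}\big)&\text{if }a\ne0,\\[2pt] \frac12-\beta&\text{if }a=0.\end{cases}$$

**Claim 1.** There are absolute constants $\gamma\in(0,1)$ and $A_1$ for which the following objects exist: a rooted graph with $k\ln^{O(1)}k$ vertices and edges, a number $A\in[0,A_1]$, scenarios $\omega_\circ$ and $(\omega_b)_{b\in\mathbb F_2^k}$, and a map $x\mapsto\alpha(x)$ from edge sets to labels. They satisfy:

1. For every edge set $x$, the quantity $\mathrm{ex}(x)=c(x)+s(x,\omega_\circ)-1$ is nonnegative, and for all $b$,
$$s(x,\omega_b)\ge A+\gamma\,\ell(\alpha(x),b)-\mathrm{ex}(x).$$
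2. For every label $\alpha$, some edge set $x_\alpha$ has $\alpha(x_\alpha)=\alpha$, $c(x_\alpha)=1$, $s(x_\alpha,\omega_\circ)=0$, and $s(x_\alpha,\omega_b)=A+\gamma\,\ell(\alpha,b)$ for all $b$.

**Remark 1** (On Claim 1). The first stage encodes $\alpha$, the scenario encodes $b$, and the recourse buys a proof of the value of $\ell(\alpha,b)$. Theorem 4 ensures that a false proof saves nothing. The conversion to a graph uses the expander replacement of Papadimitriou and Yannakakis (1991) and a covering gadget in the style of Bern and Plassmann (1989). Proofs of proximity have been used for unconditional lower bounds before, for example in property testing (Fischer and Fortnow 2006).

### 4.2. Upper Bound

The first step makes the distribution explicit. Lemmas 1 and 2 are proved in the appendix.

**Lemma 1.** *Let $f_0$ be the SAA objective for $m=\lceil C\lambda n\ln n/\epsilon^2\rceil$ samples, where $C$ is a large constant. With probability at least $0.98$, every $(1+\epsilon/200)$-approximate minimizer of $f_0$ is a $(1+\epsilon)$-approximate minimizer of $f$.*

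Now let $\pi$ be given explicitly, and let $\Omega$ be the set of nonempty scenarios in its support. We assume $\Omega\neq\emptyset$, since otherwise the empty list is faithful. Write $\pi[F]=\sum_{\omega\in\Omega}\pi(\omega)F(\omega)$.

Let independent scenarios from $\pi$ arrive at the times of a rate-one Poisson process, and let $S_t$ be the set of pairs that arrive before time $t$. We use this process to give each scenario two scores.

*Cost score.* Fix an order on the pairs of each scenario. Let $\mathrm{gr}(\omega\mid S)$ be the total charge, in the sense of Theorem 6, of the pairs of $\omega$ when they follow the pairs in $S$. It is nonincreasing in $S$. Define
$$h_0(\omega)=\int_0^\lambda\mathbb E[\mathrm{gr}(\omega\mid S_t)]\,dt .$$

*Rank score.* Let $Y_\omega\subseteq\mathbb F_2^V$ be the span of the incidence vectors of the pairs in $\omega$. Each arrival $\omega'$ carries an independent uniform vector of $Y_{\omega'}$. Let $\tau(\omega)$ be the first time at which the span of the arrived vectors contains $Y_\omega$, and define $\sigma(\omega)=\mathbb E[\tau(\omega)]$. Lemma 3 will show that $\pi[\sigma]\le2n$.

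**Lemma 2.** *In expected time polynomial in $n$, $\lambda$, and $|\Omega|$, one can compute $\tilde h_0$ and $\tilde\sigma$ such that, with probability at least $0.99$, $h_0\le\tilde h_0\le2h_0$ and $\sigma\le\tilde\sigma\le2\sigma$ on $\Omega$.*

The algorithm sets
$$h=\tilde h_0+\frac{\pi[\tilde h_0]}n\,\tilde\sigma,\qquad w(\omega)=\frac{\pi[h]}{h(\omega)},\qquad\mu(\omega)=\frac{\pi(\omega)}{w(\omega)}.$$
It draws $\omega_1,\dots,\omega_N$ independently from the probability distribution $\mu$ and gives $\omega_i$ the weight $w(\omega_i)/N$. Write $\hat\pi[F]=\frac1N\sum_iw(\omega_i)F(\omega_i)$, an unbiased estimate of $\pi[F]$. When the estimates of Lemma 2 are accurate, $\pi[h]\le5\pi[\tilde h_0]$, and hence
$$h\ge h_0,\qquad\pi[h]\le10\,\pi[h_0],\qquad w\le5n/\sigma. \tag{6}$$

For $z\in\mathbb F_2^V$, let $\chi_z(\omega)=1$ if $z$ takes different values on the ends of some pair of $\omega$, and let $\chi_z(\omega)=0$ otherwise. Put $p_z=\pi[\chi_z]$. A *cut combination* is a nonnegative linear combination of the functions $\chi_z$ on $\Omega$. Let $\mathcal G$ be the set of cut combinations $g$ with $\pi[g]\le4Z^*$.

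**Claim 2.** We have $\pi[h_0]=O(\ln^2n)\,Z^*$. Moreover, for every $x\subseteq E$ and $u\ge1$,
$$Z^*\le c(x)+(1+1/u)\,\pi\big[\min\{q(x,\cdot),\,uh_0\}\big].$$

**Claim 3.** Let $\Lambda=2\Lambda_0$.

1. For every $x$, some cut combination $g$ satisfies $g\le q(x,\cdot)\le\Lambda g$.
2. Assume (6) and $N\ge n\ln^2n$. For each $\omega$, let $\phi_\omega$ be a $1$-Lipschitz function with $\phi_\omega(0)=0$, and write $\phi(g)$ for $\omega\mapsto\phi_\omega(g(\omega))$. Then
$$\mathbb E\sup_{g\in\mathcal G}\big(\pi[\phi(g)]-\hat\pi[\phi(g)]\big)=O\big(Z^*\ln^2n\,\sqrt{n/N}\big).$$

**Remark 2** (On Claim 2). Charikar et al. (2005) and Baveja et al. (2023) split scenarios at the common threshold $\lambda Z^*/\epsilon$. Claim 2 replaces it with the scenario-dependent threshold $h_0/\epsilon$, whose mean has a bound free of $\lambda$. Truncating recourse costs there barely lowers the optimum, because any action that gains from the truncation can be repaired cheaply. The repair is a short run of boosted sampling (Gupta et al. 2004).

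**Remark 3** (On Claim 3). The reduced program must also notice when an action incurs a large cost above the threshold. For this, a polylogarithmic approximation by cuts is enough. The proof adapts the method of counting cut projections from graph and code sparsification (Fung et al. 2011, Khanna et al. 2024).

## 5. Proofs of Theorems 2 and 3

### 5.1. Proof of Theorem 2

Set $\beta=2(3+A_1)\epsilon/\gamma$, and choose $\epsilon_0$ so that $\beta<1/12$. Take $k=\lfloor n/\ln^{C'}n\rfloor$, with $C'$ large enough that the graph of Claim 1 has at most $n$ vertices and edges.

For a distribution $\nu$ on $\mathbb F_2^k$, let $\pi_\nu$ produce $\omega_b$ with $b\sim\nu$ with probability $1/(2\lambda)$, and $\omega_\circ$ otherwise. Let $\ell_\nu(\alpha)=\mathbb E_{b\sim\nu}[\ell(\alpha,b)]$ and $\ell_\nu^*=\min_\alpha\ell_\nu(\alpha)$. By Claim 1 and $\lambda\ge2$,
$$\begin{aligned}f(x)&=1+\mathrm{ex}(x)+(\lambda-\tfrac32)\,s(x,\omega_\circ)+\tfrac12\,\mathbb E_{b\sim\nu}[s(x,\omega_b)]\\&\ge1+\tfrac12\big(A+\gamma\,\ell_\nu(\alpha(x))+\mathrm{ex}(x)+s(x,\omega_\circ)\big),\end{aligned}$$
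with equality at every $x_\alpha$. Thus $Z^*=1+\frac12(A+\gamma\ell^*_\nu)\le(3+A_1)/2$, and every $(1+\epsilon)$-approximate minimizer $x$ satisfies
$$\gamma\big(\ell_\nu(\alpha(x))-\ell_\nu^*\big)+\mathrm{ex}(x)+s(x,\omega_\circ)\le2\epsilon Z^*\le\gamma\beta/2. \tag{7}$$
All three terms on the left are nonnegative.

**Part (a).** Choose $a\neq0$ uniformly, and let $\nu_a(b)=2^{-k}(1+4\beta(-1)^{\langle a,b\rangle})$. The label $(a,0)$ has mean loss $\frac12-2\beta$, and every other label has mean loss at least $\frac12-\beta$. By (7), a successful output $x$ has $\alpha(x)=(a,0)$, so it reveals $a$.

Let $\nu_0$ be uniform. The $\chi^2$-divergence of $\nu_a$ from $\nu_0$ is $16\beta^2$, so
$$\mathrm{KL}(\pi_{\nu_a}\,\|\,\pi_{\nu_0})=\frac1{2\lambda}\mathrm{KL}(\nu_a\,\|\,\nu_0)\le\frac{8\beta^2}\lambda .$$
The mutual information between $a$ and $m$ samples is therefore at most $8m\beta^2/\lambda$. Fano's inequality gives
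$$\frac12\le\frac{8m\beta^2/\lambda+\ln2}{\ln(2^k-1)}.$$
Hence $m=\Omega(\lambda k/\epsilon^2)$.

**Part (b).** Take $\pi=\pi_{\nu_0}$. Labels with $a=0$ have mean loss $\frac12-\beta$, and all others have mean loss $\frac12$. Claim 1 gives $s(\emptyset,\omega_\circ)=1$. By (7), neither $\emptyset$ nor any $x_{(a,j)}$ with $a\ne0$ is a $(1+\epsilon)$-approximate minimizer.

Consider a faithful list of length $N$. Let $w_\circ$ and $w_b$ be its total weights on $\omega_\circ$ and $\omega_b$, and put $W=\sum_bw_b$. If $W=0$, then $\hat f\ge\min\{1,\lambda w_\circ\}$, and this value is attained either by $\emptyset$ or by every $x_\alpha$. That contradicts faithfulness, so $W>0$.

Let $\bar x$ minimize $\hat f$. It satisfies (7), so it is nonempty and its label has $a=0$. By (2),
$$0\ge\hat f(\bar x)-\hat f(\emptyset)\ge c(\bar x)\big(1-\lambda(w_\circ+W)\big),$$
which gives $\lambda w_\circ-1\ge-\lambda W$. Using Claim 1 and then (7),
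$$\begin{aligned}\hat f(\bar x)&\ge1+\mathrm{ex}(\bar x)+(\lambda w_\circ-1)\,s(\bar x,\omega_\circ)+\lambda W\big(A+\gamma(\tfrac12-\beta)-\mathrm{ex}(\bar x)\big)\\&\ge1+\lambda W\big(A+\gamma(\tfrac12-\beta)-\mathrm{ex}(\bar x)-s(\bar x,\omega_\circ)\big)\\&\ge1+\lambda W\big(A+\gamma(\tfrac12-\tfrac32\beta)\big).\end{aligned}$$
For every label $\alpha$, we also have $\hat f(\bar x)\le\hat f(x_\alpha)=1+\lambda WA+\lambda\gamma\sum_bw_b\,\ell(\alpha,b)$. Taking $\alpha=(a,0)$ and $\alpha=(a,1)$ yields
$$\Big|\sum_b\frac{w_b}W(-1)^{\langle a,b\rangle}\Big|\le3\beta\qquad\text{for all }a\ne0 .$$

The list is thus a small-bias sample space, and we finish as in Alon (2009). The $2^k\times2^k$ matrix with $(a,a')$ entry $\sum_b(w_b/W)(-1)^{\langle a+a',b\rangle}$ is a sum of at most $N$ rank-one matrices. It has unit diagonal and off-diagonal entries in $[-3\beta,3\beta]$. For large $n$, we have $3\beta\ge2^{-\sqrt n}\ge2^{-k/2}$. Theorem 5 gives $N=\Omega(k/(\epsilon^2\ln(1/\epsilon)))$. □

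### 5.2. Proof of Theorem 3

We show that, for explicit $\pi$, the algorithm of Section 4.2 returns an $\epsilon$-faithful list with probability at least $0.95$. The theorem follows by applying this, with accuracy $\epsilon/200$, to the empirical distribution of Lemma 1.

For the analysis, scale costs so that $Z^*=1$. Assume (6), which fails with probability at most $0.01$. By Claim 2, $\pi[h]\le B$ for some $B=O(\ln^2n)$. Put $D=\ln(100n^n)$ and $\zeta=\epsilon/(400\Lambda^2)$, and define $U>1$ by $(1+\ln U)/U=\zeta$. Then $1/\zeta\le U=O(\zeta^{-1}\ln(1/\zeta))$. For a large constant $C$, take
$$N=\lceil C\,Un\ln^5n/\zeta\rceil\ \ge\ 2UBD\Lambda^2/\zeta. \tag{8}$$
This is within the claimed length.

**Splitting the recourse cost.** For $y\ge0$, define the Huber function
$$\phi_\omega(y)=\frac1U\int_0^U(y-uh(\omega))_+\,du=\begin{cases}y^2/(2Uh(\omega))&\text{if }y\le Uh(\omega),\\ y-Uh(\omega)/2&\text{otherwise.}\end{cases}$$
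Its derivative is $\min\{y/(Uh(\omega)),1\}$. Hence it is nondecreasing and $1$-Lipschitz, and $\phi_\omega(\Lambda y)\le\Lambda^2\phi_\omega(y)$. Split $q(x,\cdot)$ into the high part $\phi_x=\phi(q(x,\cdot))$ and the low part
$$\psi_x=q(x,\cdot)-\phi_x=\frac1U\int_0^U\min\{q(x,\cdot),uh\}\,du .$$
Let $H(x)=\pi[\phi_x]$. For $u\ge1$, Claim 2 gives $c(x)+\pi[\min\{q(x,\cdot),uh\}]\ge1-1/u$. For $u<1$, the left side is nonnegative. Averaging over $u\in[0,U]$ gives
$$f(x)-H(x)=c(x)+\pi[\psi_x]\ge1-\zeta\qquad\text{for all }x. \tag{9}$$
In both cases of the definition of $\phi_\omega$, we have $\psi_x^2\le2Uh\,\phi_x$. Therefore
$$\mathbb E_\mu[(w\psi_x)^2]=\pi[w\psi_x^2]\le2UB\,H(x). \tag{10}$$

**Three likely events.** First, $q(x,\cdot)$ depends only on the partition of $V$ into components of $x$, and there are at most $n^n$ partitions. By (4), (8), and (10), with probability at least $0.99$,
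$$\pi[\psi_x]-\hat\pi[\psi_x]\le\sqrt{\frac{2\zeta H(x)}{\Lambda^2}}\le\frac{H(x)}{2\Lambda^2}+\zeta\qquad\text{for all }x. \tag{11}$$

Second, (9) gives $H(x^*)\le\zeta$. By Markov's inequality, $\hat\pi[\phi_{x^*}]\le100\zeta$ with probability at least $0.99$. By Chebyshev's inequality, (8), and (10), $\hat\pi[\psi_{x^*}]\le\pi[\psi_{x^*}]+10\zeta$ with probability at least $0.99$. Together these give
$$\hat f(x^*)\le1+110\zeta. \tag{12}$$

Third, apply part 2 of Claim 3 to $\phi$ and to the identity. Both suprema are nonnegative because $0\in\mathcal G$, and $N\ge Cn\ln^5n/\zeta^2$. For large $C$, Markov's inequality shows that, with probability at least $0.99$,
$$\hat\pi[g]\ge\pi[g]-\zeta\quad\text{and}\quad\hat\pi[\phi(g)]\ge\pi[\phi(g)]-\zeta\qquad\text{for all }g\in\mathcal G. \tag{13}$$
Thus (6) and (11)–(13) all hold with probability at least $0.95$.

**Bounding a minimizer.** Let $\bar x$ minimize $\hat f$, write $H=H(\bar x)$, and take $g$ from part 1 of Claim 3 for $\bar x$. If $\pi[g]>4$, then (13) applied to $4g/\pi[g]$ gives $\hat f(\bar x)\ge4-\zeta$, contradicting (12). So $g\in\mathcal G$, and
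$$\hat\pi[\phi_{\bar x}]\ge\hat\pi[\phi(g)]\ge\pi[\phi(g)]-\zeta\ge H/\Lambda^2-\zeta .$$
Combining this with (11) and (12),
$$1+110\zeta\ge\hat f(\bar x)=c(\bar x)+\hat\pi[\psi_{\bar x}]+\hat\pi[\phi_{\bar x}]\ge\big(f(\bar x)-H\big)+\frac H{2\Lambda^2}-2\zeta. \tag{14}$$
Substituting (9) into (14) gives $H\le226\Lambda^2\zeta$. Using (14) once more,
$$f(\bar x)\le1+112\zeta+H\le1+338\Lambda^2\zeta\le1+\epsilon .\qquad\square$$

## 6. Proofs of Claims 1, 2, and 3

### 6.1. An Auxiliary Lemma

**Lemma 3.**

1. $\pi[\sigma]\le2n$.
2. *For $\omega\in\Omega$ and integers $j\ge1$, $\Pr[\tau(\omega)>2j\sigma(\omega)]\le2^{-j}$.*
3. *If $\omega\in\Omega$ and $\chi_z(\omega)=1$, then $\sigma(\omega)\ge1/p_z$.*
4. *For $a,P>0$, the functions $\chi_z$ with $p_z\le P$ have at most $2\exp(O(aP\ln^2n))$ distinct restrictions to $\Gamma=\{\omega\in\Omega:\sigma(\omega)\le a\}$.*

**Proof of Lemma 3.** Observe that $\chi_z(\omega)=0$ exactly when $z$ is orthogonal to $Y_\omega$.

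1. The quantity $\pi[\sigma]=\int_0^\infty\mathbb E[\pi\{\omega:\tau(\omega)>t\}]\,dt$ is the expected number of arrivals whose subspace is not yet spanned. Each such arrival increases the dimension of the span with probability at least $1/2$. The dimension never exceeds $n$.

2. By Markov's inequality, the vectors arriving in an interval of length $2\sigma(\omega)$ span $Y_\omega$ with probability at least $1/2$. Disjoint intervals are independent.

3. Until a scenario with $\chi_z=1$ arrives, all arrived vectors are orthogonal to $z$ and cannot span $Y_\omega$. The expected wait is $1/p_z$.

4. Choose representatives $z_1,\dots,z_M$ of the distinct restrictions, with $p_{z_i}\le P$. Let $t_0=2a\lceil\log_2(4n)\rceil$. The space $Y=\sum_{\omega\in\Gamma}Y_\omega$ is generated by at most $n$ of its summands. By part 2, the vectors arriving by time $t_0$ span a space containing $Y$ with probability at least $3/4$.

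   For each $i$, the number of these vectors not orthogonal to $z_i$ has mean $t_0p_{z_i}/2$. It is therefore at most $2t_0P$ with probability at least $3/4$. Hence, in some outcome, the span contains $Y$ and this bound holds for at least $M/2$ indices $i$.

   In that outcome, choose a basis of the span from among the arrived vectors. The inner products of $z_i$ with the basis determine $\chi_{z_i}$ on $\Gamma$. We thus obtain at least $M/2$ distinct binary strings of a common length at most $n$, each with at most $2t_0P$ ones. So $M\le2(n+1)^{2t_0P}$. □

### 6.2. Proof of Claim 1

**The circuit.** Spielman (1996) gives a systematic code $\mathrm{Enc}:\{0,1\}^{k+1}\to\{0,1\}^L$ with $L=O(k)$, relative distance at least a constant $d_0\in(0,1]$, and an encoding circuit of size $O(k)$. Put $\theta=\frac12-\beta$. Write $\ell(\alpha,b)=o_1+\theta o_2$, where the bit $o_1$ indicates that $a\ne0$ and $j+\langle a,b\rangle=1$, and the bit $o_2$ indicates that $a=0$. Consider the words with four blocks of length $L$,
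$$I(\alpha,b)=\big(\mathrm{Enc}(\alpha),\ \mathrm{Enc}(b,0),\ o_1\cdots o_1,\ o_2\cdots o_2\big).$$
A circuit of size $O(k)$ accepts exactly these words: it reads $\alpha$ and $b$ from the systematic positions, recomputes the word, and compares. Apply Theorem 4 to this circuit. By repeating all clauses equally often, we may assume $M\ge L$.

**Bounding occurrences.** Replace each variable by a cloud containing one copy for each of its occurrences. Add $R=\lceil M/L\rceil$ further copies, called *ports*, to the cloud of each input variable. Each block then has $P=RL$ ports, and $M\le P\le2M$. On each cloud, place a bounded-degree expander with edge expansion at least $1$, and express equality along each expander edge by two clauses.

The resulting formula $\Psi$ has $O(P)$ variables and clauses. Each variable occurs in at most $\Delta=O(1)$ clauses. The *pattern* of $(\alpha,b)$ is the assignment to the ports that repeats each bit of $I(\alpha,b)$ exactly $R$ times. Every pattern extends to a satisfying assignment of $\Psi$. Conversely, with $C_0=1+8/\rho$:

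> $(*)$ If an assignment violates $u$ clauses of $\Psi$, then its ports differ from some pattern in at most $C_0u$ places.

To prove $(*)$, suppose $u_1$ of the violated clauses are equality clauses. By expansion, setting every cloud to its majority value changes at most $u_1$ copies. Each copy occurs in at most one original clause, so the majority assignment violates at most $u$ original clauses. By Theorem 4, its input part is within $4Lu/(\rho M)$ bits of an accepted word. These bits account for at most $4Pu/(\rho M)\le8u/\rho$ ports, which proves $(*)$.

**The graph.** Let $\gamma_0=d_0/(2C_0\Delta)$. Create a root $r$ and a vertex for each of the two literals of every variable of $\Psi$. Join each literal to $r$ at cost $1$, except that positive literals of third-block ports cost $1+\gamma_0$ and positive literals of fourth-block ports cost $1+\gamma_0\theta$. Add three kinds of terminals, all of whose edges cost $2$:

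- for each variable, a terminal adjacent to its two literals;
- for each clause, a terminal adjacent to the literals in the clause;
- for each literal of a second-block port, a *pin* adjacent to that literal only.

The graph has $O(P)$ vertices and edges. Scenario $\omega_\circ$ consists of the variable terminals of the first-block ports. Scenario $\omega_b$ consists of all variable terminals, all clause terminals, and the $P$ pins of the literals made true by $\mathrm{Enc}(b,0)$. Let $A_0$ be $2|\omega_b|$ plus the number of variables of $\Psi$. Then $A_0$ does not depend on $b$, and $3P\le A_0=O(P)$.

Suppose an edge set $y$ connects a terminal set $\omega$ to $r$. Call a literal *reached* if it lies in the root's component. Every terminal of $\omega$ has a reached neighbor. In a spanning tree of that component, assign to each non-root vertex the edge to its parent. A literal's cheapest edge is its root edge, so
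$$c(y)\ge2|\omega|+(\text{total cost of the root edges of the reached literals}). \tag{15}$$

**Decoding.** Given $x$, let $x'$ be the union of $x$ and a fixed optimal recourse for $\omega_\circ$. By (15),
$$c(x)+s(x,\omega_\circ)\ge c(x')\ge3P. \tag{16}$$
For each first-block port, fix a literal reached by $x'$. This assigns values to the first-block ports. Let $\alpha(x)$ be a label whose first-block pattern is nearest to that assignment. These choices do not depend on $b$.

**Soundness.** Fix $b$, and let $y$ be the union of $x'$ and an optimal recourse for $(x,\omega_b)$. Form an assignment of $\Psi$ by making one reached literal of each variable true. On the first-block ports use the literals already fixed, and on the second-block ports use those forced by the pins.

Suppose the assignment violates $u$ clauses and has $n_3$ and $n_4$ true ports in the third and fourth blocks. Each violated clause contains a reached false literal, so there are at least $u/\Delta$ such literals. By (15),
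$$c(y)\ge A_0+\gamma_0(n_3+\theta n_4)+u/\Delta .$$

If $C_0u\ge d_0P/2$, then $u/\Delta\ge\gamma_0P\ge\gamma_0P\,\ell(\alpha(x),b)$. Otherwise, the pattern given by $(*)$ is at distance less than $d_0P/2$. By the distance of the code, it is the pattern of $(\alpha(x),b)$. Hence $n_3+\theta n_4\ge P\,\ell(\alpha(x),b)-C_0u$, while $\gamma_0C_0u\le u/\Delta$. In both cases,
$$c(x)+s(x,\omega_\circ)+s(x,\omega_b)\ge c(y)\ge A_0+\gamma_0P\,\ell(\alpha(x),b). \tag{17}$$

**Completeness.** Let $x_\alpha$ connect each terminal of $\omega_\circ$ to $r$ through the literal prescribed by $\mathrm{Enc}(\alpha)$. Then $c(x_\alpha)=3P$ and $\alpha(x_\alpha)=\alpha$. Given $b$, extend the pattern of $(\alpha,b)$ to a satisfying assignment. Buy the missing root edges of the true literals, and attach each remaining terminal of $\omega_b$ to a true literal. Including $x_\alpha$, this costs $A_0+\gamma_0P\,\ell(\alpha,b)$, so (17) is tight at $x_\alpha$.

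Divide all costs by $3P$, and set $A=A_0/(3P)-1$ and $\gamma=\gamma_0/3$. Then (16) and (17) give part 1, and completeness gives part 2. □

### 6.3. Proof of Claim 2

Each arrival is independent of the past, so $\pi[h_0]$ is the expected total charge of the pairs arriving by time $\lambda$. These pairs can all be connected by $x^*$ together with an optimal recourse for each arrival. That solution has expected cost at most $c(x^*)+\lambda\,\pi[s(x^*,\cdot)]=Z^*$. Theorem 6 gives $\pi[h_0]=O(\ln^2n)Z^*$.

For the second statement, we build a random first-stage action $y$, starting from $y=x$. When $\omega$ arrives at a time $t<\lambda/u$, add to $y$ the cheaper of two sets:

- an optimal recourse for $(x,\omega)$;
- the edges of $G$ on the shortest paths that define $\mathrm{gr}(\omega\mid S_t)$.

By induction, $y$ connects all pairs that have arrived, because every shortcut used can be replaced by a path in $y$. The expected added cost is at most
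$$\int_0^{\lambda/u}\pi\Big[\min\big\{s(x,\cdot),\ \mathbb E[\mathrm{gr}(\cdot\mid S_t)]\big\}\Big]dt\le\frac1u\,\pi\big[\min\{q(x,\cdot),uh_0\}\big].$$

In the second stage, the same two options give $s(y,\omega)\le\min\{s(x,\omega),\mathrm{gr}(\omega\mid S_{\lambda/u})\}$. Since $\mathbb E[\mathrm{gr}(\omega\mid S_t)]$ is nonincreasing in $t$,
$$\frac\lambda u\,\mathbb E[\mathrm{gr}(\omega\mid S_{\lambda/u})]\le h_0(\omega).$$
Hence $\mathbb E[q(y,\omega)]\le\min\{q(x,\omega),uh_0(\omega)\}$ for every $\omega$. Adding the two stages and using $Z^*\le\mathbb E[f(y)]$ proves the claim. □

### 6.4. Proof of Claim 3

**Part 1.** Let $d$ be the shortest-path distance when the edges of $x$ are free. Merge vertices at distance zero, and apply Theorem 7. Let $s_{\mathcal T}(\omega)$ be the total length of the edges of $\mathcal T$ that separate some pair of $\omega$. Each tree edge defines a cut of $V$, so $s_{\mathcal T}$ is a cut combination.

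Walk around each component formed by these tree edges, and join consecutive vertices of $V$ on the walk by shortest paths. This shows $s(x,\omega)\le2s_{\mathcal T}(\omega)$. Conversely, replacing each edge of an optimal recourse by its path in $\mathcal T$ connects the pairs of $\omega$ in $\mathcal T$. Thus $\mathbb E[s_{\mathcal T}(\omega)]\le\Lambda_0s(x,\omega)$. The function $g=\lambda\,\mathbb E[s_{\mathcal T}]/\Lambda_0$ has the required properties.

**Part 2.** By symmetrization and the contraction principle (Ledoux and Talagrand 1991), the expected supremum is at most a constant times
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_i\eta_iw(\omega_i)g(\omega_i)\Big| .$$
The set $\mathcal G$ is the convex hull of $0$ and the functions $4Z^*\chi_z/p_z$ with $p_z>0$. Let $P_z$ be the power of two with $p_z\le P_z<2p_z$. It suffices to prove
$$\mathbb E\max_{z:\,p_z>0}\Big|\frac1N\sum_i\eta_i\frac{w(\omega_i)\chi_z(\omega_i)}{P_z}\Big|=O\big(\ln^2n\,\sqrt{n/N}\big). \tag{18}$$

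The numbers $P_z$ take only $O(n^2\ln n)$ values. Indeed, $p_z$ is within a factor $n^2$ of the largest probability with which a single pair separated by $z$ is requested, and there are fewer than $n^2$ pairs.

Let $K=\lceil\log_2n\rceil$. By part 3 of Lemma 3, $\sigma P_z\ge1$ wherever $\chi_z=1$. So we can write $w\chi_z/P_z=\sum_{j=0}^KF_{z,j}$, where $F_{z,j}$ is the part supported on $\{2^j\le\sigma P_z<2^{j+1}\}$ for $j<K$, and $F_{z,K}$ is the part supported on $\{\sigma P_z\ge2^K\}$. By (6),
$$0\le F_{z,j}\le b_j:=5n2^{-j}.$$
Since $\mathbb E_\mu[F_{z,j}]\le p_z/P_z\le1$, we also have $\mathbb E_\mu[F_{z,j}^2]\le b_j$.

Let $M_j$ be the number of distinct functions $F_{z,j}$. For $j<K$, the function $F_{z,j}$ is determined by $P_z$ and the restriction of $\chi_z$ to $\{\sigma\le2^{j+1}/P_z\}$. Part 4 of Lemma 3 therefore gives $\ln(2M_j)=O(2^j\ln^2n)$. The same bound holds for $j=K$, because $M_K\le2^n$.

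Thus $b_j\ln(2M_j)=O(n\ln^2n)$ for every $j$. By (5) and $N\ge n\ln^2n$, each of the $K+1$ levels contributes $O(\ln n\sqrt{n/N})$. Summing proves (18). □

## 7. Conclusion

For stochastic Steiner forest with uniform inflation, in the parameter range of Theorem 2, the bound of Baveja et al. (2023) can be lowered to $\tilde\Theta(\lambda n/\epsilon^2)$ samples and $\tilde\Theta(n/\epsilon^2)$ weighted scenarios, and no further.

We have not optimized the logarithmic factors, and the constant $\epsilon_0$ inherited from Theorem 4 is very small. It would be useful to know the largest error at which polynomially many samples in $n$ are still necessary. We also do not know whether faithful lists of length $O(n/\epsilon^2)$ always exist.

## Appendix. Remaining Proofs

**Proof of Lemma 1.** Fix a forest $x$, and let $Y=q(x,\omega)-q(x^*,\omega)$. By (2), $|Y|\le\lambda\max\{c(x),c(x^*)\}\le\lambda f(x)$. Also $\mathbb E|Y|\le2f(x)$, so $\mathbb E[Y^2]\le2\lambda f(x)^2$. By Bernstein's inequality,
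$$f_0(x)-f_0(x^*)\ge f(x)-Z^*-\epsilon f(x)/4 \tag{19}$$
fails with probability $\exp(-\Omega(m\epsilon^2/\lambda))$. There are at most $n^n$ forests, so (19) holds for all of them with probability at least $0.99$. It then holds for every edge set, because passing to a spanning forest preserves $Y$ and does not increase $f$.

By Markov's inequality, $f_0(x^*)\le100Z^*$ with probability at least $0.99$. On both events, a $(1+\epsilon/200)$-approximate minimizer $x$ of $f_0$ has $f_0(x)-f_0(x^*)\le\epsilon Z^*/2$. By (19),
$$f(x)\le\frac{1+\epsilon/2}{1-\epsilon/4}\,Z^*\le(1+\epsilon)Z^*.\qquad\square$$

**Proof of Lemma 2.** One simulation up to time $\lambda$ yields $\int_0^\lambda\mathrm{gr}(\omega\mid S_t)\,dt$ for every $\omega$, by shortest-path computations. This variable has mean $h_0(\omega)$ and is at most $\lambda\,\mathrm{gr}(\omega\mid\emptyset)$. Since $\Pr[S_t=\emptyset]\ge e^{-t}$ and $\lambda\ge1$, we have $h_0(\omega)\ge\mathrm{gr}(\omega\mid\emptyset)/2$. The variable is therefore at most $2\lambda$ times its mean. By the Chernoff bound, the averages of $O(\lambda\ln(2|\Omega|))$ simulations all have relative error at most $1/3$ with probability at least $0.995$.

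To simulate all the times $\tau(\omega)$, generate only the arrivals whose subspace is not yet spanned. Their expected number is at most $2n$. By part 2 of Lemma 3, the variables $\tau(\omega)/\sigma(\omega)$ have uniformly exponential tails. By Bernstein's inequality, $O(\ln(2|\Omega|))$ simulations give the same accuracy and confidence. Multiplying all averages by $3/2$ proves the lemma. □

## References

Alon N (2009) Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* 18(1–2):3–15.

Awerbuch B, Azar Y, Bartal Y (2004) On-line generalized Steiner problem. *Theoret. Comput. Sci.* 324(2–3):313–324.

Bamas É, Drygala M, Maggiori A (2022) An improved analysis of greedy for online Steiner forest. *Proc. SODA*. arXiv:2111.10086.

Baveja A, Chavan A, Nikiforov A, Srinivasan A, Xu P (2023) Improved sample-complexity bounds in stochastic optimization. *Oper. Res.* doi:10.1287/opre.2018.0340.

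Ben-Sasson E, Sudan M (2008) Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2):551–607.

Bern M, Plassmann P (1989) The Steiner problem with edge lengths 1 and 2. *Inform. Processing Lett.* 32(4):171–176.

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Oper. Res.* 71(4).

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Canetti R, Even G, Goldreich O (1995) Lower bounds for sampling algorithms for estimating the average. *Inform. Processing Lett.* 53(1):17–25.

Charikar M, Chekuri C, Pál M (2005) Sampling bounds for stochastic optimization. *Proc. APPROX-RANDOM*, 257–269.

Cheng H, Zheng Y, Molinaro M, Basu A (2026) Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54(3):12.

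Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming: An approach using probability metrics. *Math. Programming* 95(3):493–511.

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69(3):485–497.

Feldman D, Monemizadeh M, Sohler C (2007) A PTAS for k-means clustering based on weak coresets. *Proc. SoCG*.

Fischer E, Fortnow L (2006) Tolerant versus intolerant testing for Boolean properties. *Theory Comput.* 2:173–183.

Fung WS, Hariharan R, Harvey NJA, Panigrahi D (2011) A general framework for graph sparsification. *Proc. STOC*.

Goldreich O, Meir O (2007) Bridging a small gap in the gap amplification of assignment testers. ECCC, Comment 3 on TR05-046.

Gupta A, Kumar A (2009) A constant-factor approximation for stochastic Steiner forest. *Proc. STOC*, 659–668.

Gupta A, Pál M, Ravi R, Sinha A (2004) Boosted sampling: Approximation algorithms for stochastic optimization. *Proc. STOC*, 417–426.

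Khanna S, Putterman A, Sudan M (2024) Code sparsification and its applications. *Proc. SODA*.

Langberg M, Schulman LJ (2010) Universal ε-approximators for integrals. *Proc. SODA*.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Maurer A (2003) A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1).

Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43(3):425–440.

Shmoys DB, Swamy C (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* 53(6):978–1012.

Spielman DA (1996) Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42(6):1723–1731.
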